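# Optimal Settling Time of Sampled-Data Extremum Seeking for Stable Plants with Bounded Second Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, how fast a deterministic sampled-data controller can steer one parameter of an unknown nonlinear plant to its steady-state optimum. The plant starts near equilibrium and has uniformly exponentially stable equilibria, bounded second derivatives, and a performance map with linear gradient growth. The corresponding bounds are known, and the sampling period is fixed. With exact measurements and a zero-order hold, the minimax time to reach accuracy $\varepsilon$ over plants with at most $n$ states has order

$$\log(1/\varepsilon)\,\log\bigl(2+\min\{n,\log(1/\varepsilon)\}\bigr).$$

The best exponential rate therefore has order $1/\log(n+2)$. No such controller converges exponentially uniformly in the state dimension, and the best dimension-independent error has logarithm of order $-t/\log t$. One relay controller attains all these bounds without knowing $n$ or $\varepsilon$. It subtracts predicted transients and refreshes the prediction on a dyadic dwell schedule. The lower bound shows that a comparable amount of time is unavoidable at each of logarithmically many scales. The dimension-independent lower bound also holds for arbitrary intersample inputs if an arbitrarily small sensing disturbance is admitted.

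## 1. Introduction

Extremum-seeking control (ESC) optimizes the equilibrium performance of a plant whose model is unknown (Krstić and Wang, 2000). Each parameter change excites a transient, which must be distinguished from a change in equilibrium performance. Near a smooth minimum, a step of size $R$ changes the equilibrium performance by order $R^2$ but can excite a transient of order $R$. Waiting for this transient to become negligible takes time of order $\log(1/R)$. A geometric search with such waits reaches accuracy $\varepsilon$ in time of order $\log^2(1/\varepsilon)$, whereas a static map needs only order $\log(1/\varepsilon)$ evaluations (Kiefer, 1953).

Several lines of work address this loss. Sampled-data frameworks combine an optimization algorithm with a waiting time (Teel and Popović, 2001; Khong et al., 2013). Event triggering makes the wait variable (Poveda and Teel, 2017), and stored data can reduce the number of experiments (Weekers et al., 2025). Transient measurements and fitted dynamic models have been used to shorten the experiments (François and Bonvin, 2014; van Keulen et al., 2020). Vanishing perturbations give exact asymptotic convergence (Haring and Johansen, 2017). Yilmaz et al. (2024) obtain exponential convergence for four times continuously differentiable static maps and state a local extension to smooth dynamic plants with plant-dependent tuning. These results analyze particular designs and do not identify the best rate available to all controllers.

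The starting point here is the relay seeker of Kim (2026). That work treats twice differentiable plants and obtains practical convergence with a dwell that grows logarithmically as the search speed decreases. It leaves aside exact convergence and sampled-data analysis, and its 80-state transport benchmark raises the question of how plant order affects the necessary dwell.

The present article answers this question for deterministic zero-order-hold controllers with one parameter and a fixed sampling period, under quantitative versions of Kim's stability, smoothness, and linear gradient-growth assumptions. The optimal average time per halving of the error has order $\log(2+\min\{n,\log(1/\varepsilon)\})$. Thus full recovery after each step is unnecessary, but no constant average dwell suffices for all plant orders.

The extra factor arises because the step response varies with the operating point. Its value at lag $k$ must be relearned after order $k$ halvings of the error, and doing so takes time of order $k$. Each dyadic range of lags then contributes a constant cost per halving. The main technical result proves a matching obstruction for every controller in the class, whether or not it identifies a model.

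Several ingredients are classical. Nested localized modifications follow the resisting-oracle method (Nemirovsky and Yudin, 1983), the tail fit is of Prony type, and the polynomial estimate uses the measure of Mahler (1960). The dyadic schedule resembles relaxed multiplication (van der Hoeven, 2002). Summing a lower bound over scales has a precedent in the information-transfer method (Pătraşcu and Demaine, 2006).

Throughout, $\|\cdot\|$ is the Euclidean norm or an induced norm. For a polynomial $P$, its coefficients are $P_i$ and $\|P\|_1:=\sum_i|P_i|$. The $k$th largest singular value is $\sigma_k$. Sequences are identified with formal series in the unit delay $\zeta$. Positive constants $c,C$ may change between occurrences and depend only on the quantities $L,\Delta$ introduced below.

## 2. Sampled-data extremum-seeking problem

### 2.1. Plant and controllers

Consider

$$\dot x=f(x,\theta),\qquad y=h(x)+\nu,\qquad \theta\in\Theta:=[-1,1],\tag{1}$$

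where $\nu$ is a sensing disturbance. Let $\ell(\theta)$ be an equilibrium for the constant parameter $\theta$, and write

$$J(\theta):=h(\ell(\theta)),\qquad A(\theta):=f_x(\ell(\theta),\theta).$$

Fix a sampling period $\Delta>0$. A *controller* is any deterministic rule that maps $y(0),\ldots,y(j\Delta)$ to a parameter in $\Theta$, held on $[j\Delta,(j+1)\Delta)$. Its memory and computation are unrestricted.

### 2.2. Assumptions

Fix a known constant $L\ge10$.

**Assumption 1 (Smoothness and uniform stability).** The maps $f,h,\ell$ are twice continuously differentiable on neighborhoods of the tube $\{(x,\theta):\theta\in\Theta,\ \|x-\ell(\theta)\|\le1/L\}$ and its respective projections. On these sets, the norms of $\ell',\ell'',h_x,h_{xx},f_{xx},f_{x\theta},f_{\theta\theta}$ are at most $L$. Moreover,

$$\|e^{A(\theta)t}\|\le Le^{-t}\quad(t\ge0),\qquad \|x(0)-\ell(0)\|\le L^{-4}.\tag{2}$$

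**Assumption 2 (Linear gradient growth).** There is $\theta^\star\in[-1/2,1/2]$ such that

$$J'(\theta)\operatorname{sgn}(\theta-\theta^\star)\ge|\theta-\theta^\star|/L\qquad(\theta\in\Theta).\tag{3}$$

The unit decay rate fixes the time scale. Let $\mathcal P_n$ contain the initialized plants with at most $n$ states that satisfy both assumptions, and set $\mathcal P_\infty:=\bigcup_n\mathcal P_n$.

The *$\varepsilon$-settling time* of a run is the infimum of the times after which $|\theta-\theta^\star|\le\varepsilon$ holds permanently. It is infinite if the run is not forward complete. For $\nu=0$, let $\mathcal T_n(\varepsilon)$ be the infimum over controllers of the worst settling time on $\mathcal P_n$. The controller in this infimum may depend on $n$ and $\varepsilon$. Define

$$B_n(\varepsilon):=\log(1/\varepsilon)\log\bigl(2+\min\{n,\log(1/\varepsilon)\}\bigr).\tag{4}$$

## 3. Output-feedback seeker with dyadic dwell

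Choose a time unit $\tau$ that is a multiple of $\Delta$ and is large enough that $q:=e^{-\tau/4}$ is small in terms of $L$. In Sections 3 and 4, output readings and parameter jumps are indexed in these units.

### 3.1. Relay trial and transient correction

A *trial* has a center $\theta_0$, a radius $R_0\le L^{-6}$, and a cap $K\ge2$ that is a power of two. Let $M$ be the least power of two with $(3/4)^M\le R_0/3$. Set

$$R_m:=(3/4)^mR_0,\qquad k_0:=M,\qquad k_m:=\min\bigl\{K,\max\{2^j:2^j\mid m\}\bigr\}\quad(1\le m<M).\tag{5}$$

Stage $m=0,\ldots,M-1$ holds $\theta_m-R_m/4$ for $2k_m$ units and then holds $\theta_m+R_m/4$ for $2k_m$ units.

Let $v_s$ be the parameter jump at time $s$, omitting the jump that opens the trial. The controller stores transient estimates $\widehat g_i$, $i\ge1$, all initially zero. It forms

$$\widetilde y(t):=y(t)-\sum_{s<t}\widehat g_{t-s}v_s,\tag{6}$$

where the sum is over the current trial. Let $\widehat J^-$ and $\widehat J^+$ be the values of (6) at the ends of the two holds. The next center $\theta_{m+1}$ is the probe with the smaller value, with ties resolved to the left.

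If the middle jump of the stage occurs at $s$, the estimates are updated at the end of the stage by

$$\widehat g_i\leftarrow\widehat g_i+\frac{2}{R_m}\bigl(\widetilde y(s+i)-\widehat J^+\bigr),\qquad 1\le i\le k_m.\tag{7}$$

When $m\ge1$ and $k_m=K$, a tail fit follows. Among real sequences $(\widetilde g_i)$ satisfying a recurrence of order $K/2$ with characteristic roots of modulus at most $q^2$, choose one minimizing

$$\max_{1\le i\le K}q^{-2i}|\widetilde g_i-\widehat g_i|.$$

A minimizer exists because the admissible characteristic polynomials form a compact set and the objective bounds the initial values. Set $\widehat g_i:=\widetilde g_i$ for $K<i\le M$.

### 3.2. Acceptance test and order adaptation

After a trial, put $\delta:=R_0^2/3$ and hold each of the four values $\theta_M\pm2\delta$, $\theta_M\pm3\delta$ for $2M$ units. The trial is *accepted* if, on both sides, the final uncorrected reading at the outer point exceeds that at the inner point by at least $\delta^2/L$.

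A *phase* repeats trials from the same $(\theta_0,R_0)$ with caps $K=2^{2^j}$, $j=0,1,\ldots$, until one is accepted. The next phase starts from $(\theta_M,R_0^2)$.

At startup, the controller walks from zero along a grid covering $[-1/2,1/2]$ with spacing at most $L^{-8}$, holding each point for one unit. It then walks to the point with the smallest reading and starts the first phase there with radius $L^{-6}$.

The total displacement of the center in a trial is at most $\sum_mR_m/4\le R_0$, and successive phase radii are squared. Hence, regardless of the readings, every input from the start of a phase onward satisfies

$$|\theta-\theta_0|\le2R_0.\tag{8}$$

The controller uses $L$ and $\Delta$, but neither $n$ nor $\varepsilon$.

## 4. Transient prediction and exact convergence

Set $\eta:=x-\ell(\theta)$. The constants in Lemmas 1–3 and Proposition 1 depend only on $L$, so $q$ can be chosen after them.

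### 4.1. Recovery and linearization

**Lemma 1 (Recovery on a hold).** Every run stays in the tube. After $i\ge1$ units of any hold,

$$\|\eta\|\le q^{2i}/L,\qquad |h(x)-J(\theta)|\le q^{2i}.\tag{9}$$

*Proof.* While $\|\eta\|\le L^{-2}$, Taylor's formula gives $\|\dot\eta-A(\theta)\eta\|\le\|\eta\|/(2L)$. By (2) and Gronwall's inequality, a hold that starts with $\|\eta(0)\|<L^{-3}$ satisfies $\|\eta(t)\|\le Le^{-t/2}\|\eta(0)\|$ in physical time.

By (8) and the startup rule, all parameter jumps have size at most $L^{-5}$. If $\|\eta\|\le L^{-4}$ before a jump, then $\|\eta\|\le2L^{-4}$ after it. One unit later, $\|\eta\|\le2L^{-3}q^2\le L^{-4}$. Induction proves the claim. ∎

The transient part of the linearized step response at the optimum is

$$g_i:=-h_x(\ell(\theta^\star))e^{i\tau A(\theta^\star)}\ell'(\theta^\star),\qquad |g_i|\le L^3q^{4i}.\tag{10}$$

**Lemma 2 (Decaying linearization remainder).** Suppose $|\theta_j-\theta^\star|\le R_j$ for $j\le m$. At a time $t$ that is $i\ge1$ units into a hold of stage $m$, other than the opening hold of the trial,

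$$\Bigl|h(x)-J(\theta)-\sum_{s<t}g_{t-s}v_s\Bigr|\le CR_m^2q^{2i}.\tag{11}$$

*Proof.* Let $\bar\eta$ vanish during the opening hold, flow with matrix $A(\theta^\star)$, and jump by $-\ell'(\theta^\star)v_s$. The induction hypothesis before each counted jump of stage $m$ is

$$\|\eta\|\le R_m,\qquad\|\eta-\bar\eta\|\le R_m^2.$$

It holds at the first such jump by (9), since $q^M\le R_0$.

A jump of stage $m$ has size at most $R_m$, and both endpoints are within $2R_m$ of $\theta^\star$. After the jump, the two norms are therefore at most $CR_m$ and $CR_m^2$. At physical time $t'$ into the hold, the proof of Lemma 1 gives $\|\eta\|\le CR_me^{-t'/2}$. Assumption 1 then yields

$$\|\dot\eta-A(\theta^\star)\eta\|+|h(x)-J(\theta)-h_x(\ell(\theta^\star))\eta|\le CR_m^2e^{-t'/2}.$$

Variation of constants gives $\|\eta-\bar\eta\|\le CR_m^2e^{-t'/2}$. This proves (11) and, for small $q$, restores the induction hypothesis with $R_{m+1}$ at the end of the hold. ∎

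**Lemma 3 (Tail extrapolation).** Suppose $(a_i)_{i\ge1}$ satisfies a recurrence of order $K$ with characteristic roots in the closed unit disk. If $|a_i|\le1$ for $i\le K$, then $|a_i|\le3^i$ for all $i$.

*Proof.* Let the roots be $z_1,\ldots,z_K$. Newton interpolation expresses the remainder of $z^i$ modulo the characteristic polynomial as $\sum_{j<K}d_j\prod_{l=1}^j(z-z_l)$. The divided difference $d_j$ is a sum of $\binom ij$ monomials in the roots. The remainder thus has coefficient norm at most $\sum_j\binom ij2^j\le3^i$. Replacing each $z^j$ by $a_{j+1}$ gives $a_{i+1}$. ∎

### 4.2. Correct relay decisions

Assume that $\nu$ is Lipschitz in physical time with constant $\overline\nu_1$, and that

$$8M\tau\overline\nu_1\le q^{6M}.\tag{12}$$

**Proposition 1 (Successful trial).** For a plant in $\mathcal P_n$, suppose (12) holds, $|\theta_0-\theta^\star|\le R_0$, and $K\ge\min\{2n,M\}$. Then $|\theta_M-\theta^\star|\le R_0^2/3$.

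*Proof.* The induction hypothesis at the start of stage $m$ is

$$|\theta_m-\theta^\star|\le R_m,\qquad |\widehat g_i-g_i|\le q^iR_m\quad(i\ge2k_m).\tag{13}$$

Since $R_m\ge(3/4)^{2M}$, the second inequality holds for all $i>M$ by (10). In particular, (13) holds at $m=0$.

Only differences of readings within a stage enter its decisions and updates. The value of $\nu$ at the start of the stage can therefore be subtracted. By (12), the remaining disturbance is at most $R_m^2q^{2k_m}$.

At the end of either hold, the two jumps of stage $m-j$ have lag at least $2k_m+j$ and size at most $(4/3)^jR_m$. Their total prediction error is at most

$$2R_m^2q^{2k_m}\sum_{j\ge0}(4q/3)^j.$$

Lemma 2, or (9) for the opening hold, now gives

$$|\widehat J^\pm-J(\theta_m\pm R_m/4)|\le CR_m^2q^{2k_m}.$$

If $|\theta_m-\theta^\star|\ge R_m/2$, the two true values differ by at least $R_m^2/(8L)$, so the relay moves toward $\theta^\star$. Otherwise, either move leaves an error of at most $3R_m/4$. This proves the first part of (13) at the next stage.

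In (7), the old estimate at lag $i$ cancels, and all earlier jumps have lag at least $2k_m$. The updated error is therefore at most $CR_mq^{2i}$ for $i\le k_m$.

A tail fit occurs only if $K<M$, in which case $K\ge2n$. By (2) and the Cayley–Hamilton theorem, $g$ is admissible in the fit. Hence $|\widetilde g_i-g_i|\le CR_mq^{2i}$ for $i\le K$. Lemma 3, applied to a multiple of $q^{-2i}(\widetilde g_i-g_i)$, bounds the fitted error by $C3^iR_mq^{2i}$ for all $i$.

By (5), each entry $i\le M$ is refreshed at least once in every $2i$ stages, beginning with stage zero. Its error at stage $m+1$ is consequently at most

$$C3^i(4/3)^{2i}q^{2i}R_{m+1}\le q^iR_{m+1}$$

for small $q$. This completes the induction, and $R_M\le R_0^2/3$. ∎

**Proposition 2 (Achievable settling time).** There are $a,\varepsilon_0>0$, depending only on $L,\Delta$, such that the controller settles in time $CB_n(\varepsilon)$ on $\mathcal P_n$ whenever $0<\varepsilon\le\varepsilon_0$ and $\overline\nu_1\le\varepsilon^a$.

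*Proof.* Since $|J''|\le2L^3$, some startup grid point has objective gap at most $L^{-13}/4$. By (3), points farther than $L^{-6}$ from $\theta^\star$ have gap greater than $L^{-13}/2$. Startup takes constant time, so for small $q$ and $\overline\nu_1$ it gives $|\theta_0-\theta^\star|\le R_0$.

Consider a phase with this property and with (12). Apart from a common offset, each acceptance reading has error at most $2q^{4M}\le\delta^2/(4L)$. If $|\theta_M-\theta^\star|\le\delta$, both true outward increments are at least $3\delta^2/(2L)$, and the trial is accepted. Conversely, acceptance makes both true increments positive, which implies $|\theta_M-\theta^\star|<3\delta=R_0^2$. Thus the next phase is correctly initialized.

By (5), a trial and its test take at most $CM\log(2\min\{K,M\})$ time. Proposition 1 ensures acceptance no later than the first cap $K\ge\min\{2n,M\}$. Since $\log K$ doubles between trials, the phase takes at most $CM\log(2+\min\{n,M\})$ time.

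Finally, $M\le C\log(1/R_0)$, and $\log(1/R_0)$ doubles between phases. For sufficiently large $a$, (12) holds in all phases with $3R_0>\varepsilon$. Their total duration is at most $CB_n(\varepsilon)$. Afterward, (8) keeps the error at most $\varepsilon$. ∎

## 5. Plants with hidden transients

Sections 5 and 6 concern an arbitrary controller, with $\nu=0$. Centers and radii now describe the plant.

### 5.1. Nested test plants

Let $T$ be an integer that is sufficiently large in terms of $\Delta$. Let $\mathbf e_0,\ldots,\mathbf e_T$ be the standard basis of $\mathbb R^{T+1}$, with shift $S\mathbf e_i=\mathbf e_{i+1}$ and $S\mathbf e_T=0$. Put $\mu:=e^{-2\Delta}$. Choose $0<\gamma\le(1-\mu)/2$, depending only on $\Delta$, so that

$$A_0:=-2I+\Delta^{-1}\log(I+\gamma S/\mu)$$

satisfies $\|A_0+2I\|\le1/2$. Then $\Phi:=e^{\Delta A_0}=\mu I+\gamma S$.

*Cell $m$* has center $\theta_m$, radius $R_m$, and interval $I_m$, where

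$$\theta_0=\tfrac14,\qquad R_m=\frac{T^{-10m}}{16},\qquad |\theta_{m+1}-\theta_m|\le\frac{R_m}{T},\qquad I_m:=[\theta_m-2R_m,\theta_m+2R_m].$$

A *perturbation* on a set of cells is an array $\phi=(\phi_{j,i})$, indexed by these cells and by $0\le i<T$. Each $\phi_{j,i}$ is smooth, supported in $I_j$, and affine on $|\theta-\theta_j|\le R_j$. Define

$$\|\phi\|:=\max_{j,i}\|\phi_{j,i}''\|_\infty,\qquad \phi_i:=\sum_j\phi_{j,i},\qquad b:=(0,\phi_0,\ldots,\phi_{T-1})^\top.$$

Fix a smooth cutoff $\chi$ with values in $[0,1]$, equal to one on $[0,1/2]$ and zero on $[1,\infty)$. A *test plant of depth $m$* is specified by centers $\theta_0,\ldots,\theta_m$ and a perturbation of norm at most $1/T$ on the cells preceding $m$. With

$$G(\theta,E):=\frac{\theta^2}{2}-\frac\theta4-\sum_{j<m}(\theta_{j+1}-\theta_j)(\theta-\theta_j)\,\chi\!\left(\frac{\|(\theta-\theta_j,E)\|}{R_j}\right),\tag{14}$$

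its equations are

$$\begin{aligned}\dot X&=A_0(X-\mathbf e_0\theta),&\dot Z&=A_0^\top(Z-b(\theta)),\\ \dot w&=-2\bigl(w-G(\theta,X-\mathbf e_0\theta)\bigr),&y&=w+\mathbf e_0^\top Z.\end{aligned}\tag{15}$$

All states start at zero, which is the equilibrium for $\theta=0$.

Every test plant belongs to $\mathcal P_{2T+3}$. Indeed, the Hessians of the cutoff terms have disjoint supports and norm at most $C/T$. Hence $J=G(\cdot,0)$ satisfies $|J''-1|\le1/2$, and telescoping gives $J'(\theta_m)=0$. For fixed $i$, the functions $\phi_{j,i}''$ also have disjoint supports, so $\|b'\|,\|b''\|\le1$. Finally, $G_E(\theta,0)=0$ gives $A(\theta)=\operatorname{diag}(A_0,A_0^\top,-2)$. These bounds imply Assumptions 1 and 2, with $\theta^\star=\theta_m$.

### 5.2. Sampled responses

From now on, $t$ is a sample index. Let $u_t$ be the input on $[t\Delta,(t+1)\Delta)$, and put $v_t:=u_t-u_{t-1}$, with zero input before the run starts. Let $y_t,w_t,E_t$ be the values of $y,w,X-\mathbf e_0u_t$ at the end of this interval. Then

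$$E_t=\Phi(E_{t-1}-\mathbf e_0v_t),\qquad y=w+Fp,\qquad p:=\sum_{i<T}D^i\phi_i(u),\tag{16}$$

where

$$D:=\frac{\gamma\zeta}{1-\mu\zeta},\qquad F:=-\frac{\gamma(1-\zeta)}{(1-\mu\zeta)^2}.$$

To obtain the output formula, expand $\mathbf e_0^\top(I-\zeta\Phi^\top)^{-1}(I-\Phi^\top)b(u)$ in powers of $S^\top$. The result is $(1-\mu\zeta)^{-1}((1-\mu)D-\gamma)p=Fp$.

The sequence $p$ is called the *response* to $\phi$ along $u$. It is defined for perturbations of any norm and is linear in $\phi$. The *entry time* of cell $m$ is

$$t_m:=\inf\{t:|u_t-\theta_m|\le R_m,\ \|E_t\|\le R_m\}.$$

**Lemma 4 (Entry and amplitude bounds).** Along fixed inputs, the following statements hold.

1. Adding or moving the last center $\theta_{m+1}$ leaves $w_t$ unchanged for $t<t_m$ and changes it by at most $2R_m^2/T$ afterward.
2. If $d:=t_{m+1}-t_m\in[1,T]$, then $|u_t-\theta_m|\le C^dR_m$ for $t_m\le t\le t_{m+1}$.
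3. A perturbation on cells of index at least $j$ has $|p_t|\le5R_j^2\|\phi\|$.

*Proof.* The norm of $X-\mathbf e_0\theta$ is nonincreasing on each hold. The $m$th cutoff in (14) therefore vanishes throughout every interval preceding $t_m$. The size of its coefficient and the unit gain of the $w$-equation prove the first statement.

For the second, set $P(z):=\sum_{i=1}^dv_{t_{m+1}+1-i}z^i$. Equation (16) gives $\|P(\Phi)\mathbf e_0\|\le2R_m$. Since $d\le T$, this vector lists all coefficients of $P(\mu+\gamma z)$. Reversing the substitution gives $\|P\|_1\le C^dR_m$, which bounds the total variation of $u$ between the entries.

For the third, $|\phi_{l,i}|\le2R_l^2\|\phi\|$, and the coefficients of $D^i$ have absolute sum at most $2^{-i}$. ∎

**Lemma 5 (Truncated polynomial products).** If $P,Q$ have degree less than $H$ and $0<\rho\le1$, then, for all $i,j$,

$$|P_iQ_j|\rho^{i+j}\le4^H\Bigl(H\max_{s<H}|(PQ)_s|+\rho^H\|P\|_1\|Q\|_1\Bigr).\tag{17}$$

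*Proof.* The Mahler measure of a polynomial is the geometric mean of its modulus on the unit circle. It is multiplicative and is bounded by the maximum modulus. By Jensen's and Viète's formulas, each coefficient of a polynomial of degree less than $H$ has modulus at most $2^H$ times its measure. Apply these facts to $P(\rho\zeta)$ and $Q(\rho\zeta)$, and split their product at degree $H$. ∎

## 6. Unavoidable dwell at dyadic scales

**Proposition 3 (Progress in one block).** Let $T$ be sufficiently large. Suppose the first $j$ inputs applied to a test plant avoid its last interval, and its last radius is $R$. Then there is a deeper test plant whose first $j+T$ inputs avoid its last interval and whose last radius is at least $Re^{-CT/\log T}$.

The proof occupies this section. Renumber the last cell as cell zero, and give the first $j$ samples negative indices. An *extension* is a test plant obtained by adding centers and a perturbation on cells of nonnegative index. These changes are inactive when the input is outside $I_0$, so they preserve all samples of negative index.

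Set $N:=\lceil BT/\log^2T\rceil$, where the constant $B$ is fixed at the end. For large $T$, one has $N\le T$. If an extension of depth $m\le N$ has $t_m\ge T$, add a center whose interval avoids $u_0,\ldots,u_{T-1}$. By Lemma 4(1), these inputs are unchanged, and the proposition follows. It remains to contradict the hypothesis

$$t_m<T\quad\text{for every extension of depth }m\le N.\tag{18}$$

### 6.1. Separating functionals

Partition $[\theta_m-R_m/T,\theta_m+R_m/T)$ into $2T$ equal half-open *slots*. Each slot contains a closed interval of length $4R_{m+1}$ that avoids any prescribed $T$ points.

**Lemma 6 (Runs with separating functionals).** Under (18), each $\omega\in\{1,\ldots,2T\}^N$ can be assigned an extension of depth $N$ with the following properties for $0\le m<N$.

1. The interval $I_{m+1}$ lies in slot $\omega_m$ and avoids $u_t$ for $t\le t_m$.
2. The centers through $\theta_m$, the time $t_m$, and the inputs through $t_m$ depend only on $\omega_0,\ldots,\omega_{m-1}$.
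3. There is a vector $\psi^m$, supported on $[0,t_{m+1})$, such that

$$\max_{t\ge t_m}|\psi^m_t|\ge T^{-5}R_m^{-2},\qquad |\langle\psi^m,p\rangle|\le\|\phi\|\tag{19}$$

for the response $p$ to every perturbation $\phi$ on cells $0,\ldots,m$.

*Proof.* Given the extension of depth $m$, add a center satisfying statement 1. Lemma 4(1) preserves the inputs through $t_m$.

Choose an alternative last center whose interval lies in the same slot and avoids all inputs through the current $t_{m+1}$. Let $\delta w$ be the resulting change in $w$ along the current inputs, and restrict $g:=-F^{-1}\delta w$ to $[0,t_{m+1})$. The coefficients of $F^{-1}$ are bounded by $4/\gamma$. Thus $g$ vanishes before $t_m$ and satisfies $|g_t|\le CR_m^2$.

Let $\mathcal V$ consist of the responses on this index range to perturbations of norm at most one on cells $0,\ldots,m$. If $T^3g\in\mathcal V$, adopt the alternative center and add a perturbation of norm at most $T^{-3}$ with response $g$. The outputs before the old $t_{m+1}$ are unchanged, and hence so are the inputs through that time. The new entry time is strictly later.

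Repeat this operation while it is possible for the chosen alternative. By (18), it stops after at most $T$ repetitions. Over all cells, the added norm is at most $NT\cdot T^{-3}\le1/T$, so all intermediate plants are extensions.

At termination, $T^3g\notin\mathcal V$. The set $\mathcal V$ is convex, symmetric, and finite dimensional, so $2T^3g\notin\overline{\mathcal V}$. Separation gives a vector $\psi^m$ with $\langle\psi^m,2T^3g\rangle=1$ and modulus at most one on $\mathcal V$. This implies (19) for large $T$.

Later steps preserve the inputs through $t_{m+1}$ and therefore preserve (19). Fixing all choices successively gives statement 2. ∎

The following filtering property will be used twice. Suppose a perturbation on nonnegative cells has a response $p$ that vanishes before $t\ge0$, and let $t+H\le T$. For any polynomial $Q$, the sequence $Qp$ agrees before $t+H$ with the response to a perturbation on the same cells, of norm at most

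$$C^H\|Q\|_1\|\phi\|.\tag{20}$$

Indeed, substitute $\zeta=D/(\gamma+\mu D)$ and discard powers $D^i$ with $i\ge H$. The remaining coefficients have absolute sum at most $C^H\|Q\|_1$. After multiplication by $p$, terms of degree at least $T$ in $D$ can also be discarded, since they do not affect samples before $T$.

Fix a run from Lemma 6. Its entry times are strictly increasing. For $1\le j<N$, put

$$d_j:=t_{j+1}-t_{j-1},\qquad a_j:=R_j^2/T^3,\qquad\text{so that}\quad\sum_jd_j\le2T.\tag{21}$$

The distances $|u_t-\theta_j|$, $0\le t<T$, avoid an open subinterval of $(R_j,2R_j)$ of length $R_j/(T+1)$. Place a smooth transition from $a_j$ to zero in that gap. This gives a function $\alpha_j$, supported in $I_j$ and equal to $a_j$ on $|\theta-\theta_j|\le R_j$, that takes only the values $0$ and $a_j$ at these inputs. Its first nonzero value occurs at an index

$$s_j\in(t_{j-1},t_j].$$

Both $\alpha_j$ and $\beta_j(\theta):=\alpha_j(\theta)(\theta-\theta_j)/R_j$ have second derivatives bounded by $C/T\le1$.

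The series $\alpha_j(u)/(a_j\zeta^{s_j})$ begins with one and has coefficients in $[0,1]$. The $i$th coefficient of its inverse has modulus at most $2^i$. By (20), filtering $\alpha_j(u)$ can therefore produce $a_j\zeta^t$ on $[0,t_{m+1})$ at cost $C^{t_{m+1}-s_j}$, for any $s_j\le t<t_{m+1}$. Equation (19) gives

$$|\psi^m_t|\le C^{t_{m+1}-s_j}/a_j\qquad(1\le j\le m<N,\ t\ge s_j).\tag{22}$$

Combining the lower bound in (19) with (22) gives $(R_j/R_m)^2\le T^8C^{t_{m+1}-s_j}$. Since $R_j/R_m\ge T^{10}$ for $j<m$, it follows that

$$R_j/R_m\le C^{t_{m+1}-t_{j-1}}\qquad(1\le j<m<N).\tag{23}$$

### 6.2. Window inequality

Let $k$ be an integer in $[T^{1/2},T^{3/4}]$. For a constant $\Lambda$, define

$$n_k:=\left\lceil\frac{\Lambda k}{10\log T}\right\rceil,\qquad\mathcal W:=\{m-n_k,\ldots,m+n_k\}.$$

Only windows contained in $\{1,\ldots,N-1\}$ are considered. For a constant $0<\kappa\le1$, call the window *slow* if

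$$\sum_{j\in\mathcal W}\min\{d_j,k\}^{3/2}\ge\kappa k^{3/2}.\tag{24}$$

**Lemma 7 (One of two runs is slow).** The constants $\Lambda,\kappa$ can be chosen in terms of $\Delta$ so that the following holds for large $T$. Suppose $\omega,\omega'$ agree before index $m$, and the inputs $u_0,\ldots,u_{T-1}$ of the first run avoid slot $\omega'_m$ of cell $m$. Then $\mathcal W$ is slow in at least one run.

*Proof.* Suppose it is slow in neither. Then $d_j<k$ on $\mathcal W$ in both runs. Put $j_0:=m-n_k$. Fixed powers of $T$ can be absorbed into $C^k$. In Steps 1–3, the constants $C$ do not depend on $\Lambda$.

*Step 1: Confinement.* The radius ratio across either half of the window is at least $e^{\Lambda k}$. For large $\Lambda$, (23) gives

$$t_m-t_{j_0}\ge6k,\qquad t_{m+n_k}-t_m\ge6k.$$

Each index in $[t_m-2k,t_m+4k]$ thus belongs to some $[t_j,t_{j+1})$ with $j\in\mathcal W$. Equation (23) gives $R_j\le C^kR_m$ for this $j$. Lemma 4(2) yields, in both runs,

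$$|u_t-\theta_m|\le C^kR_m\qquad(t_m-2k\le t\le t_m+4k).\tag{25}$$

*Step 2: Excitation.* Define

$$\mathcal H:=(v_{t-i})_{t_m<t\le t_m+4k,\ 0\le i<2k},$$

and define $\mathcal H'$ from the second run. The inputs agree through $t_m$. At $t'_{m+1}\le t_m+k$, they differ by at least $R_{m+1}$, by the slot hypothesis. Consequently,

$$P(\zeta):=\sum_{i<4k}(v-v')_{t_m+1+i}\zeta^i$$

has a coefficient of index less than $k$ and modulus at least $R_{m+1}/k$. Also, $\|P\|_1\le C^kR_m$ by (25).

For $\deg Q<2k$, the matrix $\mathcal H-\mathcal H'$ maps the coefficients of $Q$ to the first $4k$ coefficients of $PQ$. If $Q$ has unit Euclidean coefficient norm, Lemma 5 gives

$$\|(\mathcal H-\mathcal H')Q\|\ge R_m\bigl(C^{-k}\rho^{3k}-C^k\rho^{4k}\bigr).$$

A sufficiently small constant $\rho$ shows that $\sigma_{2k}(\mathcal H-\mathcal H')\ge C^{-k}R_m$. Weyl's inequality states that $\sigma_{2k-1}(\mathcal H-\mathcal H')\le\sigma_k(\mathcal H)+\sigma_k(\mathcal H')$. Hence one of the runs satisfies

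$$\sigma_k(\mathcal H)\ge C^{-k}R_m.\tag{26}$$

Only that run is used below.

*Step 3: Determinant bound.* Use the row indices $s_{j_0}\le t\le t_m+4k$. Each such $t$ lies in $[s_j,s_{j+1})$ for a unique $j=j(t)\in\mathcal W$, and $t-s_j<d_j<k$.

Let $U$ be the square matrix whose column indexed by $t$ is $D^{t-s_j}\alpha_j(u)$. It is lower triangular, with

$$U_{tt}=\gamma^{t-s_j}a_j.$$

Let $V$ have the columns

$$(\gamma/2)^{2k}\zeta^i(1-\mu\zeta)^{-2k}\beta_{j_0}(u),\qquad 0\le i<2k.$$

Every column of $U$ and $V$ is a response to a perturbation of norm at most one and vanishes before $s_{j_0}$. For $V$, the norm bound follows from

$$\zeta^i(1-\mu\zeta)^{-2k}=(D/\gamma)^i(1+\mu D/\gamma)^{2k-i}.$$

Let $\mathcal L$ apply the filter $(1-\zeta)(1-\mu\zeta)^{2k}$ and retain the rows $t_m<t\le t_m+4k$. Each filtered column depends only on inputs covered by (25). If $R_j$ exceeds twice the bound in (25), then $\alpha_j$ is constant on these inputs, and $\mathcal L$ annihilates its columns. All other columns of $\mathcal LU$ have entries bounded by $C^kR_m^2$.

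For large $\Lambda$, the same inputs lie in the affine region of $\beta_{j_0}$. Therefore

$$\|\mathcal LU\|\le C^kR_m^2,\qquad\mathcal LV=(\gamma/2)^{2k}T^{-3}R_{j_0}\mathcal H.$$

Since $\mathcal LV=(\mathcal LU)(U^{-1}V)$, equation (26) gives $\sigma_k(U^{-1}V)\ge C^{-k}R_{j_0}/R_m$. Fix $\Lambda$ so that this is at least $e^k$.

Let $\pi_t$ be the distance of row $t$ of $[U\ V]$ from the span of the preceding rows, and set $\lambda_t:=\log(\pi_t/U_{tt})$. The Gram determinant formula gives

$$\sum_t\lambda_t=\tfrac12\log\det\bigl(I+(U^{-1}V)(U^{-1}V)^\top\bigr)\ge k^2.\tag{27}$$

*Step 4: Bound on each row distance.* Fix a row $t$ and let $j=j(t)$. Its normalized Gram–Schmidt residual has zero entries in the columns of $U$ indexed after $t$. Using this vector as coefficients gives a perturbation on cells $j_0,\ldots,j$ with norm at most $T$. Its response $p$ vanishes before $t$ and satisfies $p_t=\pi_t$.

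For an integer $1\le z\le k$, define $l$ by $t_l\le t+z<t_{l+1}$. Suppose that

$$d_j\le z,\qquad d_l\le z^2/k.\tag{28}$$

The first inequality ensures $l>j$ and $l\in\mathcal W$. Hence $t<t_l$, and $H:=t_{l+1}-t$ lies in $(z,2z]$. Define

$$P(\zeta):=\sum_{i<H}p_{t+i}\zeta^i,\qquad Q(\zeta):=\sum_{i<H}\psi^l_{t_{l+1}-1-i}\zeta^i.$$

For $0\le i<H$, one has $(PQ)_{H-1-i}=\langle\psi^l,\zeta^ip\rangle$. By (19) and (20), these coefficients have modulus at most $TC^z$. Lemma 4(3) and (22) give $\|P\|_1\|Q\|_1\le e^{C_1k}$ for a constant $C_1$, because $R_{j_0}/R_j\le e^{Ck}$.

Moreover, $P_0=\pi_t$, while $Q$ has a coefficient of index less than $d_l$ and modulus at least $T^{-5}R_l^{-2}$. Apply Lemma 5 with $\rho=e^{-C_1k/z}$. Then $\rho^H\|P\|_1\|Q\|_1\le1$, and (28) gives $\rho^{-d_l}\le e^{C_1z}$. Thus

$$\pi_t\le T^6R_l^2C^z\le a_jC^z.$$

Since $t-s_j\le z$, there is a constant $C_2\ge1$ such that (28) implies $\lambda_t\le C_2z$.

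*Step 5: Counting rows.* At $z=k$, every row satisfies (28). For $1\le z<k$, the number of rows that violate it is at most

$$2\sum_{j\in\mathcal W:\ d_j>z^2/k}d_j.$$

Indeed, at most $d_j$ rows have $j(t)=j$, and at most $d_l$ rows have $t_l\le t+z<t_{l+1}$. At $z=0$, the same expression bounds the total number of rows. Hence

$$k^2\le\sum_t\lambda_t\le C_2\sum_{z=0}^{k-1}\#\{t:\lambda_t>C_2z\}\le4C_2\sqrt k\sum_{j\in\mathcal W}d_j^{3/2}.$$

With $\kappa:=1/(4C_2)$, the window is slow, a contradiction. ∎

### 6.3. Summation over scales

*Proof of Proposition 3.* Continue under (18), and choose $\omega$ uniformly. Conditional on its entries before $m$, draw two independent continuations. During the block, the first run visits at most $T$ of the $2T$ slots of cell $m$. The hypothesis of Lemma 7 therefore holds with probability at least $1/2$. The two runs have the same distribution, so each fixed window is slow with probability at least $1/4$.

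For each $k\in[T^{1/2},T^{3/4}]$ and large $T$, there are at least $cBT/(k\log T)$ disjoint windows, with $c$ independent of $B$. Taking expectations in (24) gives

$$\mathbb E\sum_{j=1}^{N-1}\frac{\min\{d_j,k\}^{3/2}}{\sqrt k}\ge\frac{cBT}{\log T}.$$

Sum over the powers of two in this range. The right side becomes at least $cBT$. For each $d>0$, two geometric sums give

$$\sum_{k\text{ a power of two}}\frac{\min\{d,k\}^{3/2}}{\sqrt k}\le6d.$$

By (21), the left side is at most $12T$. Choosing $B$ sufficiently large, and then $T$ sufficiently large, contradicts (18). ∎

## 7. Optimal settling time and convergence rates

**Theorem 1 (Minimax settling time).** Fix $L\ge10$ and $\Delta>0$. There are $c,C,a,\varepsilon_0>0$, depending only on $L,\Delta$, such that

$$cB_n(\varepsilon)\le\mathcal T_n(\varepsilon)\le CB_n(\varepsilon)\tag{29}$$

for every $n\in\{1,2,\ldots,\infty\}$ and $0<\varepsilon\le\varepsilon_0$. The controller of Section 3 attains the upper bound simultaneously for all $n$ and $\varepsilon$. Its bound remains valid under every sensing disturbance with Lipschitz constant at most $\varepsilon^a$.

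*Proof.* Proposition 2 gives the upper bound. For the lower bound, fix a controller and a sufficiently large integer $T_0$, and take $\varepsilon_0\le e^{-T_0}$. Set

$$T:=\left\lfloor\min\{(n-3)/2,\log(1/\varepsilon)\}\right\rfloor.$$

Suppose first that $T\ge T_0$. Starting with the test plant of depth zero, apply Proposition 3

$$N_b:=\left\lfloor\frac{\log(1/(16\varepsilon))\log T}{CT}\right\rfloor$$

times, where $C$ is its constant. For large $T_0$, one has $N_b\ge1$. The resulting plant belongs to $\mathcal P_n$, and its last radius is at least $\varepsilon$. Its first $N_bT$ inputs are therefore all farther than $\varepsilon$ from the optimum. The settling time is at least

$$\Delta N_bT\ge c\log(1/\varepsilon)\log T\ge cB_n(\varepsilon).$$

If $T<T_0$, then $n$ is bounded, and a lower bound $c\log(1/\varepsilon)$ suffices. Use the first-order plants $\dot w=-2(w-G(\theta,0))$, $y=w$, with cells defined using $T_0$. Suppose $I_m$ avoids $u_0,\ldots,u_{m-1}$. Adding a center preserves the first $m$ outputs and hence $u_m$. Choose that center so that $I_{m+1}$ also avoids $u_m$. This can be repeated $c\log(1/\varepsilon)$ times while the radius remains at least $\varepsilon$. ∎

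**Corollary 1 (Optimal rates).** Let $\nu=0$ and consider the controllers of Section 2.1.

1. For finite $n$, let $\sigma_n^\star$ be the supremum of the exponents $\sigma$ for which some controller and some finite $C'$ guarantee $|\theta(t)-\theta^\star|\le C'e^{-\sigma t}$ throughout $\mathcal P_n$. Then

$$\frac{c}{\log(n+2)}\le\sigma_n^\star\le\frac{C}{\log(n+2)}.$$

2. For all sufficiently large physical times $t$,

$$e^{-Ct/\log t}\le\inf_{\text{controllers}}\ \sup_{\mathcal P_\infty}\ \sup_{s\ge t}|\theta(s)-\theta^\star|\le e^{-ct/\log t}.$$

In particular, no exponential bound holds uniformly on $\mathcal P_\infty$.

*Proof.* For the first statement, let $\varepsilon\to0$ in (29). For the second, invert $B_\infty(\varepsilon)$, which has order $\log(1/\varepsilon)\log\log(1/\varepsilon)$. ∎

The dimension-independent obstruction persists without the zero-order hold. The next statement includes ramp updates such as the sampled realization in Kim (2026).

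**Corollary 2 (Arbitrary intersample inputs).** Let a deterministic controller use the past samples to choose any measurable $\Theta$-valued waveform on each sampling interval. Let $\varepsilon$ be sufficiently small in terms of $L,\Delta$, and let $\overline\nu_1,\overline\nu_2>0$ be arbitrary. There are a plant in $\mathcal P_\infty$ and a smooth compactly supported disturbance, with $|\dot\nu|\le\overline\nu_1$ and $|\ddot\nu|\le\overline\nu_2$, for which the settling time is at least $cB_\infty(\varepsilon)$.

*Proof.* Choose a smooth probability density $\varphi$ supported in $(0,\Delta)$. Extend $\theta$ by zero to negative times and define

$$u_t:=\int\varphi(s)\theta((t+1)\Delta-s)\,ds.$$

Take $T=\lfloor\log(1/\varepsilon)\rfloor$, $\mu=0$, $\gamma=e^{-2\Delta}/16$, and $\Phi=\gamma S$. Define an ideal sampled system by (16), with

$$w_t:=w_t^0+G_1(u_t,E_t).$$

Here $G_1:=G-\theta^2/2+\theta/4$, and $w^0$ solves $\dot w^0=-2(w^0-\theta^2/2+\theta/4)$ from zero.

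Lemma 4 holds along fixed waveforms, and extensions are inactive as long as the averages $u_t$ have avoided the last interval. Section 6 uses only these facts and (16), and it does not require $\mu>0$. It therefore supplies an ideal system whose first $cB_\infty(\varepsilon)$ averages are farther than $\varepsilon$ from its last center. In each corresponding interval, the waveform is also farther than $\varepsilon$ from that center at some time.

It remains to realize these finitely many readings. They have the form $y_t=w_t^0+\Psi(\xi)$, where $\xi_i=\gamma^{i/2}u_{t-i}$ for $0\le i\le T$. Indeed,

$$E_t=-\sum_{i=1}^T\gamma^iv_{t+1-i}\mathbf e_i,\qquad (Fp)_t=-\sum_{i<T}\gamma^{i+1}\bigl(\phi_i(u_{t-i})-\phi_i(u_{t-i-1})\bigr).$$

These formulas give $\|\Psi_\xi\|,\|\Psi_{\xi\xi}\|\le C/T$. For a constant input $\theta$, they give $\Psi=G_1(\theta,0)$.

By Fourier inversion, the kernel producing $\xi_i$ can be written as

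$$\gamma^{i/2}\varphi(s-i\Delta)=e^{-s}\int_{\mathbb R}e^{\mathrm i\omega s}\varphi_i(\omega)\,d\omega,\qquad |\varphi_i|=4^{-i}|\varphi_0|,$$

where $\varphi_0$ is rapidly decreasing. Replace the integrals by common finite Riemann sums, with mesh $\delta\omega$ and weights $r_l:=|\varphi_0(\omega_l)|\delta\omega$. These sums are realized by real linear outputs of

$$\dot z_l=(-1+\mathrm i\omega_l)z_l+\sqrt{r_l}\,\theta,\qquad z_l(0)=0.$$

Since $\sum_lr_l\le C$, the input and output matrices have norm at most $C$. The approximating kernels converge pointwise and are dominated by $Ce^{-s}$, so they converge in $L^1(0,\infty)$.

Rescale the output rows to make their static gains exact, and rescale the state so that the input matrix has norm at most one. Together with $w^0$ and the output $w^0+\Psi$, this gives a plant in $\mathcal P_\infty$ with equilibrium map $G(\cdot,0)$. Along the ideal run, its readings approximate the required values arbitrarily well. Disjoint smooth bumps in $\nu$ cancel the finitely many errors within the prescribed derivative bounds. The controller then reproduces the ideal waveforms. ∎

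**Remark 1 (Dwell per decision).** Full recovery before each comparison at radius $\varepsilon$ calls for a dwell of order $\log(1/\varepsilon)$. On $\mathcal P_\infty$, schedule (5) reduces the average to order $\log\log(1/\varepsilon)$, and Theorem 1 shows that this order is optimal. Setting $K=M$ from the outset attains this bound using only (6), (7), and comparisons. The nonconvex tail fit is needed only for the improvement at finite $n$, and no computational bound is claimed for it.

**Remark 2 (Scope of the lower bound).** The worst plant depends on the controller and on $\varepsilon$. This is consistent with exponential convergence on each fixed finite-dimensional plant. The test plants are infinitely differentiable, but their third derivatives are not uniformly bounded. The lower bound therefore makes no assertion for classes with uniform higher-order smoothness. Continuous output measurement and probabilistic guarantees for randomized controllers are also outside its scope.

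## 8. Conclusion

The minimax settling time of deterministic, single-parameter, sampled-data extremum seeking was determined under uniform exponential stability, bounded second derivatives, and linear gradient growth. Relative to static search, unknown dynamics cost a factor of order $\log(2+\min\{n,\log(1/\varepsilon)\})$. A relay with dyadically refreshed transient predictions attains this cost without knowing the plant order.

The matching lower bound excludes a dimension-independent exponential rate at every fixed sampling period. Whether continuous measurement removes this obstruction remains open.
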